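# Unbiased Pooling of Parallel Replications by Aborting Exactly One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $P$ identical processors run independent replications of a simulation until time $t$. The average of all the outputs is in general biased, whether the $P$ replications then in progress are discarded or finished. We show that, for $P\ge2$, it becomes exactly unbiased if one of them is discarded and the rest are finished. The processor that discards is chosen with probability proportional to the number of replications it has started. Every integrable U-statistic of order less than $P$ is then unbiased as well.

Let $\sigma^2<\infty$ be the output variance and $u$ the expected number of replications started per processor. For $P\ge3$ the new estimator has variance at most $\sigma^2/((P-2)u)$, for every $t$ and every distribution of positive, finite run times. No unbiased estimator from this experiment has variance below $\sigma^2/(Pu)$. More generally, suppose that at most $m\ge1$ replications may be finished after time $t$ and none may be started. Then the smallest worst-case value of $u\,\mathrm{Var}/\sigma^2$ over all unbiased schemes is exactly $(P-1)/((P-2)\min(m,P-1))$ for $P\ge3$, and it is infinite for $P\le2$.

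**Keywords:** parallel simulation, independent replications, unbiased estimation, renewal processes, minimax variance

## 1. Introduction

When each of $P$ processors runs replications one after another until time $t$, the experiment ends with $P$ replications in progress. The natural estimate of the mean is the pooled average of all the outputs, and it has two obvious versions. If the replications in progress are all discarded, Heidelberger [8] showed that the estimate need not be consistent as $P\to\infty$. If they are all finished, it is consistent, but it is a ratio estimator and is in general biased.

Glynn and Heidelberger [6] obtained exact unbiasedness by giving up pooling. They average within each processor, insist on at least one replication there, and weight the processors equally. This is still the usual way to run unbiased Monte Carlo under a time budget; see [9] and [17]. Equal weights can be costly, however, since a processor that completed one replication counts as much as one that completed a hundred. We will see that the variance can exceed the information bound by an arbitrarily large factor.

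This paper asks whether some rule between discarding all and discarding none makes the pooled average itself unbiased. The following rule does.

> At time $t$, choose one processor with probability proportional to the number of replications it has started. Abort its current replication, let the other $P-1$ finish, and average all the finished replications.

Let $\sigma^2$ be the output variance and $u$ the expected number of replications started per processor. Run times need only be positive and finite, and they may depend on the outputs in any way. We prove the following.

1. Any $P-1$ replications drawn at random from the pooled sample are exactly independent, with the correct distribution. Hence the sample mean is unbiased for $P\ge2$, and so is every integrable U-statistic of order less than $P$.

2. If $P\ge3$ and $\sigma^2<\infty$, the variance of the sample mean lies between the information bound $\sigma^2/(Pu)$ and $\sigma^2/((P-2)u)$. The textbook estimate of this variance is unbiased.

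3. The constant $P-2$ cannot be improved by any unbiased estimator from this experiment. We also find the exact minimax constant when only $m$ of the replications in progress may be finished and no new ones may be started.

In the worst case, then, unbiasedness costs exactly two processors. The rule does keep processors running past time $t$ more often than the estimators of [6], which do so only where nothing has been completed. We show that no unbiased scheme with that restriction has a bounded worst-case ratio to the information bound.

The closest earlier work concerns a single stream of observations. Haldane [7] removed the bias of inverse binomial sampling by dropping the last trial. His estimator is a limiting case of ours, and the factor $P-2$ appears in the bound of Mikulski and Smith [12] on its variance. Pathak [13] and Kremers [10] used exchangeability to justify dropping the observation that crosses a cost limit, and [5] applied this to simulation. Priority sampling and adaptive threshold sampling [3, 16] also exclude the item that triggers the stop. They share with Section 3 the use of random labels and the device of removing the items under study. Here, however, $P$ different observations cross $P$ different limits, and it is not apparent that dropping one of them could correct for all.

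For several renewal processes, Kremers and Robson [11] study unbiased estimation when the process means are random. Gill [4] and Peña, Strawderman and Hollander [14] give large-sample theory for pooled product-limit estimators. Recently, Reia and Fontanari [15] computed the bias of pooling in a two-state model and proposed keeping only each processor's first replication, and Wang, Blanchet and Glynn [18] compared the completion times of biased and unbiased methods. To our knowledge, neither the rule above nor the general bounds in items 2 and 3 have appeared before.

Section 2 sets up notation and reviews two standard inequalities. Section 3 analyzes the pooled sample. Section 4 treats limits on the work done after time $t$ and proves optimality. Section 5 considers nonlinear functions, and Section 6 is a summary.

## 2. Notation and Review

Replication $j$ on processor $i$ is a pair $Z_{ij}=(X_{ij},\tau_{ij})$ consisting of an output and a run time. The pairs are i.i.d. with distribution $F$. Throughout, $0<t<\infty$, $0<\tau_{ij}<\infty$ and $E|X_{ij}|<\infty$. Write $\mu=E[X_{ij}]$ and $\sigma^2=\mathrm{Var}[X_{ij}]$, and for $z=(x,\tau)$ put $\xi(z)=x-\mu$.

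Let $S_i(n)=\tau_{i1}+\dots+\tau_{in}$. The number of replications that processor $i$ has started by time $t$ is
$$K_i=\min\{n: S_i(n)>t\}.$$
This is $N_i(t)+1$ in the notation of [6], and its tail decays at least geometrically. Put
$$u=E[K_i],\qquad L_r=K_1+\dots+K_r,\qquad L=L_P .$$

Let $B_i$ be the multiset $\{Z_{i1},\dots,Z_{iK_i}\}$, and let $B_i^-$ be $B_i$ without its last member $Z_{iK_i}$. We use $+$ and $-$ for adding and removing members, and set $B=B_1+\dots+B_P$. A *fresh* replication is an independent draw from $F$. We write $(x)_c=x(x-1)\cdots(x-c+1)$, and $E[Y;A]$ for the expectation of $Y$ over the event $A$.

List the $K_1$ replications of processor 1, then the $K_2$ of processor 2, and so on, and continue with fresh ones. Since the $K_i$ are stopping times, the resulting sequence $W_1,W_2,\dots$ is i.i.d. with distribution $F$.

An **$m$-scheme** observes the experiment until time $t$, starts no replication afterwards, lets at most $m$ of the replications in progress finish, and reports an estimate $T$. Its choices may be randomized and may depend on everything observed so far, including events after time $t$. Of an unfinished replication it observes only the elapsed time. The scheme is *unbiased* if $E[T]=\mu$ for every $F$ with $\sigma^2<\infty$. For example, the estimator $\tilde\mu_2(P,P_1,t)$ of [6], which pre-selects $P_1$ processors, comes from an unbiased $P_1$-scheme.

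Part (1) of the next proposition is a form of Wolfowitz's inequality [19]. Part (2) rests on the standard fact that renewal counts are "new better than used" [1]. We include the short proofs.

**Proposition 2.1**

1. If $\sigma^2<\infty$, every unbiased $P$-scheme has $\mathrm{Var}[T]\ge\sigma^2/(Pu)$.

2. $\mathrm{Var}[K_i]\le u^2$, and $E[(1+\lambda)^{-K_i}]\le(1+u\lambda)^{-1}$ for $\lambda>0$. For integers $1\le c<r\le P$,
$$E\left[\frac1{(L_r-1)_c}\right]\le\frac1{u^c\,(r-1)_c}. \tag{2.1}$$

*Proof:* For part (1), assume that $\mathrm{Var}[T]<\infty$. Let $\varphi$ be bounded with mean zero, and replace $dF$ by $(1+\varepsilon\varphi)\,dF$. The likelihood ratio is $\Lambda_\varepsilon=\prod_{z\in B}(1+\varepsilon\varphi(z))$, and unbiasedness gives $E[T\Lambda_\varepsilon]=\mu+\varepsilon E[\xi\varphi]$. Since $L$ has an exponential moment, $(\Lambda_\varepsilon-1)/\varepsilon$ converges in mean square to $\sum_{B}\varphi$ as $\varepsilon\to0$. Hence
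$$E\Big[(T-\mu)\sum\nolimits_B\varphi\Big]=E[\xi\varphi].$$
Wald's identity $E[(\sum_B\varphi)^2]=Pu\,E[\varphi^2]$ extends this to $\varphi=\xi$, and the Cauchy–Schwarz inequality gives the result.

For part (2), let $q_n=\Pr\{K_i>n\}=\Pr\{S_i(n)\le t\}$. Then $q_{a+b}\le q_aq_b$, and summing over $b\ge0$ gives $\sum_{n\ge a}q_n\le uq_a$. Summing this over $a\ge 0$ gives $E[K_i(K_i+1)]\le2u^2$, which bounds the variance.

Now multiply by $s^a$ before summing, where $0<s<1$. With $Q=\sum_nq_ns^n$ we get $u-sQ\le u(1-s)Q$. Therefore
$$E[s^{K_i}]=1-(1-s)Q\le \frac{s}{s+u(1-s)},$$
which is the second claim with $s=1/(1+\lambda)$. Equation 2.1 follows by applying the beta integral
$$\frac1{(\ell-1)_c}=\frac1{(c-1)!}\int_0^\infty\lambda^{c-1}(1+\lambda)^{-\ell}\,d\lambda\qquad(\ell>c) \tag{2.2}$$
with $\ell=L_r$ and using $E[(1+\lambda)^{-L_r}]\le(1+u\lambda)^{-r}$. $\square$

## 3. A Pooled Estimator for a Simple Mean

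Choose a processor $J$ so that, given all the replications, $J=i$ with probability $K_i/L$. This choice can be made at time $t$. Define
$$D_i=B-Z_{iK_i},\qquad D=D_J,\qquad \hat\mu=\frac1{L-1}\sum_{(x,\tau)\in D}x. \tag{3.1}$$
Thus $D$ is the pooled sample after one replication has been aborted. It has $L-1\ge P-1$ members.

We will show that $D$ is distributed as a single sample stopped by a symmetric rule. The first step is an identity for one processor.

**Lemma 3.1**

Let $g$ be a bounded function of finite multisets that vanishes on all sufficiently large ones, and let $Z'$ be fresh. Then
$$E\Big[\sum_{z\in B_i}g(B_i-z)-K_i\,g(B_i)\Big]=E\Big[K_i\big\{g(B_i^-)-g(B_i^-+Z')\big\}\Big]. \tag{3.2}$$

*Proof:* We drop the subscript $i$. By linearity, we may assume that $g$ vanishes except on multisets of one size $k$. With $g_k=g(Z_1,\dots,Z_k)$, put
$$a=E[g_k;\,S(k-1)\le t],\qquad a'=E[g_k;\,S(k-1)+\tau_{k+1}\le t],$$
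$$b=E[g_k;\,S(k)\le t],\qquad b'=E[g_k;\,S(k+1)\le t].$$
If $k=0$, the terms involving $a$ and $a'$ below are absent. The indicator of $\{K=k\}$ is that of $\{S(k-1)\le t\}$ minus that of $\{S(k)\le t\}$. It follows that
$$E[Kg(B)]=k(a-b),\qquad E[Kg(B^-)]=(k+1)(b-b'),\qquad E[Kg(B^-+Z')]=k(a-a').$$
The last equality is obtained by renaming $(Z',Z_k)$ as $(Z_k,Z_{k+1})$.

The sum in Equation 3.2 is nonzero only when $K=k+1$. Removing $Z_{k+1}$ contributes $b-b'$. Removing $Z_k$ contributes $a'-b'$, as is seen by interchanging $Z_k$ and $Z_{k+1}$. By symmetry, so does removing any of $Z_1,\dots,Z_{k-1}$. Both sides of Equation 3.2 therefore equal $(k+1)(b-b')-k(a-a')$. $\square$

Call a finite list of replications *$r$-full* if it contains $r$ disjoint segments of consecutive entries, each with total run time greater than $t$. Cutting greedily from the left finds as many such segments as possible. So, for $r\le P$, the list $W_1,\dots,W_n$ is $r$-full if and only if $L_r\le n$. Two properties are immediate:

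- **(a)** Inserting an entry anywhere in an $r$-full list leaves it $r$-full.
- **(b)** Deleting an entry from an $r$-full list leaves it $(r-1)$-full.

Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $F$, and give them independent uniform labels $V_1,V_2,\dots$. Let $\nu$ be the first $n$ for which $Y_1,\dots,Y_n$, *sorted by label*, form a $P$-full list.

By (a), $\nu\le n$ if and only if the sorted list of the first $n$ is $P$-full. This event is invariant under permutations of the first $n$ pairs $(Y_j,V_j)$. The sorted list is itself i.i.d., so for every bounded symmetric function $f$,
$$E[f(Y_1,\dots,Y_n);\,\nu\le n]=E[f(W_1,\dots,W_n);\,L\le n]. \tag{3.3}$$
In particular, $\nu$ has the same distribution as $L$.

**Proposition 3.2**

The multiset $D$ has the same distribution as $\{Y_1,\dots,Y_{\nu-1}\}$.

*Proof:* Fix $n\ge0$ and a bounded symmetric function $f$ of $n$ replications. For a multiset $A$ with $|A|\le n$, let $f^*(A)$ be the expected value of $f$ when $A$ is padded to size $n$ with fresh replications. Let $f^*(A)=0$ if $|A|>n$. Then $f^*(A)-E[f^*(A+Z')]$ equals $f(A)$ if $|A|=n$, and equals zero otherwise.

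By Equation 3.3,
$$E[f(Y_1,\dots,Y_n);\,\nu\le n]=E[f^*(B)]. \tag{3.4}$$
Next use the symmetry of the event $\{\nu\le n+1\}$, and apply Equation 3.3 to lists of length $n+1$:
$$\begin{aligned}(n+1)\,E[f(Y_1,\dots,Y_n);\,\nu\le n+1]&=E\Big[\sum_{j=1}^{n+1}f(\{W_1,\dots,W_{n+1}\}-W_j);\,L\le n+1\Big]\\&=E\Big[\sum_{z\in B}f^*(B-z)+(n+1-L)f^*(B)\Big].\end{aligned} \tag{3.5}$$
The two terms in the last line come from $j\le L$ and $j>L$ respectively. Subtracting $n+1$ times Equation 3.4 gives
$$(n+1)\,E[f(Y_1,\dots,Y_n);\,\nu=n+1]=\sum_{i=1}^PE\Big[\sum_{z\in B_i}f^*(B-z)-K_if^*(B)\Big].$$

In the $i$th term, condition on the other processors and apply Lemma 3.1 with $g(A)=f^*(A+\sum_{l\ne i}B_l)$. The right side becomes
$$\sum_{i=1}^PE\big[K_i\{f^*(D_i)-f^*(D_i+Z')\}\big]=\sum_{i=1}^PE[K_if(D_i);\,L=n+1].$$
By the definition of $J$, this equals $(n+1)\,E[f(D);\,L=n+1]$. Since $n$ and $f$ were arbitrary, the result follows. $\square$

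The next proposition is the source of all our upper bounds. Its second part says that conditioning on $r$ members of the sample costs at most $r$ processors.

**Proposition 3.3**

Let $1\le r\le P-1$, and draw $Z_1^*,\dots,Z_r^*$ at random without replacement from $D$.

1. $Z_1^*,\dots,Z_r^*$ are i.i.d. with distribution $F$.

2. If $f\ge0$, and $\psi\ge0$ is nonincreasing on $\{P-r,P-r+1,\dots\}$, then
$$E[f(Z_1^*,\dots,Z_r^*)\,\psi(L-r)]\le E[f(Y_1,\dots,Y_r)]\;E[\psi(L_{P-r})].$$

*Proof:* We have $\nu-1\ge r$, and the event $\{\nu=n+1\}$ is invariant under permutations of the first $n$ pairs. By Proposition 3.2, $(Z_1^*,\dots,Z_r^*,L)$ therefore has the same distribution as $(Y_1,\dots,Y_r,\nu)$. This proves part (1).

Let $\nu'$ be the first $n$ for which $Y_{r+1},\dots,Y_{r+n}$, sorted by label, form a $(P-r)$-full list. Then $\nu'$ is independent of $Y_1,\dots,Y_r$ and is distributed as $L_{P-r}$. Property (b), applied $r$ times, gives $\nu-r\ge\nu'$. This proves part (2). $\square$

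Let $\hat\sigma^2$ be the usual sample variance of the outputs in $D$, with divisor $L-2$.

**Proposition 3.4**

1. If $P\ge2$, then $E[\hat\mu]=\mu$.

2. If $P\ge3$ and $\sigma^2<\infty$, then
$$\frac{\sigma^2}{Pu}\ \le\ \mathrm{Var}[\hat\mu]\ \le\ \frac{\sigma^2}{(P-2)u}. \tag{3.6}$$

3. Under the conditions of part (2), $E[\hat\sigma^2]=\sigma^2$ and $E[\hat\sigma^2/(L-1)]=\mathrm{Var}[\hat\mu]$.

*Proof:* Part (1) is Proposition 3.3 with $r=1$. The lower bound in part (2) is Proposition 2.1.

For the upper bound, put $n=L-1\ge2$ and
$$A_1=\frac1{n(n-1)}\sum_{z\in D}\xi(z)^2,\qquad A_2=\frac1{n(n-1)}\sum_{z\ne z'}\xi(z)\xi(z'),$$
where the second sum runs over ordered pairs of different members of $D$. Then
$$(\hat\mu-\mu)^2=\frac{n-1}n(A_1+A_2)\le A_1+A_2 .$$
Part (1) of Proposition 3.3 gives $E[A_2]=E[\xi(Z_1^*)\xi(Z_2^*)]=0$. Part (2) of that proposition and Equation 2.1 give
$$E[A_1]=E\left[\frac{\xi(Z_1^*)^2}{L-2}\right]\le\sigma^2E\left[\frac1{L_{P-1}-1}\right]\le\frac{\sigma^2}{(P-2)u}. \tag{3.7}$$

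For part (3), note that $\hat\sigma^2$ is the average of $(x-x')^2/2$ over pairs of different members of $D$, and that $\hat\sigma^2/n=(\hat\mu-\mu)^2-A_2$. $\square$

The size-biased choice of $J$ matters. Take $P=2$ and $t=2$, and let $(X,\tau)$ be $(0,1)$ or $(1,3)$ with equal probability. Direct enumeration gives $E[\hat\mu]=1/2$, whereas choosing $J$ uniformly gives a bias of $-23/1920$.

To see the connection with [5] and [6], modify the rule so that nothing is aborted when $L=P$. By Equation 3.3 and Proposition 3.2, the sample is then distributed as $\{Y_1,\dots,Y_{\max(\nu-1,P)}\}$, and $P$ random draws from it are i.i.d. For $P=1$ its mean is exactly the unbiased estimator $\overline X(\widetilde N(t))$ of those papers.

The usual confidence interval is valid for large $P$, however $t$ is chosen.

**Proposition 3.5**

Let $0<\sigma^2<\infty$, and let $t=t_P$ be any sequence of positive time limits. Then $\sqrt{L-1}\,(\hat\mu-\mu)/\hat\sigma\Rightarrow N(0,1)$ as $P\to\infty$.

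*Proof:* By Proposition 3.2, we may compute the statistic from $Y_1,\dots,Y_{\nu-1}$. Since $\mathrm{Var}[\nu]\le Pu^2$, we have $\nu/(Pu)\to1$ in probability. Also $\nu\ge P\to\infty$. Anscombe's theorem for randomly indexed sums applies to the mean, and the strong law applies to $\hat\sigma^2$. $\square$

Processors of different speeds can be modeled by giving them different time limits. The rule is unchanged, and the cost is then at most the two fastest processors.

**Proposition 3.6**

Let processor $i$ have time limit $t_i$, where $0<t_1\le\dots\le t_P$, and let $u_i=E[K_i]$. If $P\ge2$, then $E[\hat\mu]=\mu$. If $P\ge3$ and $\sigma^2<\infty$, then $\mathrm{Var}[\hat\mu]\le\sigma^2/(u_1+\dots+u_{P-2})$.

*Proof:* Call a list $r$-full if it has $r$ disjoint segments whose totals, from left to right, exceed $t_1,\dots,t_r$. Property (a) still holds, and so does (b) because the $t_i$ are nondecreasing. The proofs of Propositions 3.2 and 3.3 are then unchanged, as is the first inequality in Equation 3.7.

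Put $v=u_{P-1}$. For $i<P$, Bernoulli's inequality gives $1+u_i\lambda\ge(1+v\lambda)^{u_i/v}$. By Equation 2.2,
$$E\left[\frac1{L_{P-1}-1}\right]\le\int_0^\infty\prod_{i<P}\frac1{1+u_i\lambda}\,d\lambda\le\frac1{u_1+\dots+u_{P-1}-v}.\qquad\square$$

## 4. Work After Time $t$ and Optimality

We return to a common time limit. The estimator $\hat\mu$ keeps $P-1$ processors running past time $t$. Following the idea of pre-selection in [6], we now allow only $m$ of them to do so, where $1\le m\le P-1$.

At time $t$, choose $J$ as before. Then choose a uniformly random set $I$ of $m$ of the other processors, and let only these finish. Define
$$\hat\mu^{(m)}=\frac1{L-1}\left[\sum_{i=1}^P\sum_{j<K_i}X_{ij}+\frac{P-1}m\sum_{i\in I}X_{iK_i}\right]. \tag{4.1}$$
This is a weighted average whose weights sum to one, and $\hat\mu^{(P-1)}=\hat\mu$. Put $\eta_i=X_{iK_i}-\mu$.

**Proposition 4.1**

Let $P\ge3$, $1\le m\le P-1$ and $\sigma^2<\infty$. Then $E[\hat\mu^{(m)}]=\mu$, and:

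1. $\displaystyle \mathrm{Var}[\hat\mu^{(m)}]\le\frac{P-1}m\cdot\frac{\sigma^2}{(P-2)u}$.

2. If $P\ge4$, then $\displaystyle \mathrm{Var}[\hat\mu^{(m)}]\le\frac{\sigma^2}{(P-2)u}+\Big(\frac{P-1}m-1\Big)\frac{P\,E[\eta_1^2]}{(P-2)(P-3)u^2}$.

*Proof:* Condition on $J$ and on all the replications. The conditional mean of $\hat\mu^{(m)}$ is $\hat\mu$. By the formula for sampling without replacement, its conditional variance is
$$\Big(\frac{P-1}m-1\Big)\Big(C_1-\frac{C_2}{P-2}\Big),$$
where
$$C_1=\sum_{i\ne J}\frac{\eta_i^2}{(L-1)^2},\qquad C_2=\sum_{i\ne l;\ i,l\ne J}\frac{\eta_i\eta_l}{(L-1)^2}.$$

We claim that $E[C_2]\ge0$. By symmetry,
$$E[C_2]=(P)_3\,E\left[\frac{\eta_1\eta_2K_3}{L(L-1)^2}\right],\qquad\text{and}\qquad\frac1{L(L-1)^2}=\int_{[0,1]^3}x\,(xyz)^{L-2}\,dx\,dy\,dz.$$
Since $E|\eta_1|\le uE|\xi|<\infty$, we may take the expectation inside the integral. For each $s\in[0,1]$, independence of the processors gives
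$$E[\eta_1\eta_2K_3\,s^{L-2}]=\big(E[\eta_1s^{K_1-1}]\big)^2\,E[K_3\,s^{L-K_1-K_2}]\ge0 .$$
This proves the claim, and therefore
$$\mathrm{Var}[\hat\mu^{(m)}]\le\mathrm{Var}[\hat\mu]+\Big(\frac{P-1}m-1\Big)E[C_1].$$

Part (1) follows from $C_1\le A_1$ and Equations 3.6 and 3.7. For part (2), use $L-1\ge L-K_i$ to get $E[C_1]\le P\,E[\eta_1^2]\,E[L_{P-1}^{-2}]$, and apply Equation 2.1 with $c=2$. $\square$

For bounded outputs, the extra term in part (2) is $O(1/(mu^2))$. It is negligible once $m$ is large compared with $P/u$. Part (1) is the distribution-free bound, and we now show that it is the best possible. Define
$$R(P,m)=\inf\ \sup_F\ \frac{u\,\mathrm{Var}[T]}{\sigma^2},$$
where the infimum is over unbiased $m$-schemes and the supremum is over all $F$ with $0<\sigma^2<\infty$.

**Proposition 4.2**

Let $1\le m\le P$. If $P\le2$, then $R(P,m)=\infty$. If $P\ge3$, then
$$R(P,m)=\frac{P-1}{(P-2)\,\min(m,P-1)},$$
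and the infimum is attained by $\hat\mu^{(\min(m,P-1))}$.

*Proof:* Proposition 4.1 gives the upper bound. For the lower bound, fix an integer $\ell\ge1$ and consider the following distributions, indexed by $0<p<1$ and $-1<\delta<1$.

- With probability $1-p$ a replication is *short*: $X=0$ and $\tau=t/\ell$.
- With probability $p$ it is *long*: $\tau=2t$, and $X$ is a random sign with mean $\delta$.

Then $\mu=p\delta$ and $\sigma^2=p(1-p\delta^2)$. Let $G_i$ be the index of the first long replication in the infinite sequence assigned to processor $i$. Then $K_i=\min(G_i,\ell+1)$, so $u\to1/p$ as $\ell\to\infty$.

The $G_i$ determine the run times of all the replications that are started. No long replication finishes by time $t$, so an $m$-scheme sees at most $m$ signs. The signs are independent of the run times, and each is hidden until its replication finishes. The signs seen, in order, may therefore be taken to be the first terms of an i.i.d. sequence $e_1,\dots,e_m$ that is independent of the $G_i$. Thus $T$ can be realized as a randomized function of $(G_1,\dots,G_P,e_1,\dots,e_m)$ that does not depend on $(p,\delta)$.

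These variables form a full-rank exponential family. The sum $G=\sum_i G_i$ and the average sign $\bar e$ are complete and sufficient. Haldane's estimator $\hat p=(P-1)/(G-1)$ is unbiased for $p$; when $P=1$, let $\hat p$ instead be the indicator of $\{G=1\}$. By the Lehmann–Scheffé theorem,
$$\mathrm{Var}[T]\ge\mathrm{Var}[\hat p\,\bar e]=E[\hat p^2]\Big(\delta^2+\frac{1-\delta^2}m\Big)-p^2\delta^2 .$$

As $p\to0$, $pG$ converges in distribution to a gamma variable $\Gamma$ with shape $P$ and scale 1. For $P\ge2$, Fatou's lemma gives
$$\liminf_{p\to0}\frac{E[\hat p^2]}{p^2}\ge(P-1)^2E[\Gamma^{-2}].$$
The right side equals $(P-1)/(P-2)$ if $P\ge3$, and it is infinite if $P=2$. For $P=1$, $E[\hat p^2]/p^2=1/p$.

Let $\ell\to\infty$ and then $p\to0$. This gives $R(P,m)=\infty$ for $P\le2$, and for $P\ge3$ it gives
$$R(P,m)\ge\frac{P-1}{P-2}\Big(\delta^2+\frac{1-\delta^2}m\Big)-\delta^2 .$$
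Taking $\delta=0$ yields $(P-1)/((P-2)m)$. Letting $\delta\to1$ yields $1/(P-2)$. The larger of the two is the stated value. $\square$

In particular, $R(P,P)=R(P,P-1)=1/(P-2)$ for $P\ge3$. Finishing the aborted replication would gain nothing in the worst case.

The same family gives a comparison with [6]. On it, $\tilde\mu_2(P,P_1,t)$ reduces to the average of $X_{11},\dots,X_{P_11}$. Its variance is $\sigma^2/P_1$, while $u$ can be arbitrarily large.

No other use of the same data would help. Suppose an unbiased scheme finishes a replication after time $t$ only on processors that have completed none. It then sees a sign only where $G_i=1$, so the Fisher information for $\delta$ at $\delta=0$ is at most $Pp$. The Cramér–Rao inequality gives $\mathrm{Var}[T]\ge p^2/(Pp)=\sigma^2/P$ there. The worst-case value of $u\,\mathrm{Var}[T]/\sigma^2$ for such a scheme is therefore infinite.

The price of a finite guarantee is the wait for the selected processors. Given the replications, each processor belongs to $I$ with probability at most $m/(P-1)$. The completion time $M$ of $\hat\mu^{(m)}$ thus satisfies, for $x\ge0$,
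$$\Pr\{M>t+x\}\le\frac{mP}{P-1}\,\Pr\{S_1(K_1)>t+x\}.$$
When $t$ is large relative to the run times, the estimators of [6] usually stop at exactly time $t$, and ours do not.

## 5. Nonlinear Function Estimation

Suppose the outputs are vectors with finite covariance matrix $C$, and that $P\ge3$. Let $g$ be twice continuously differentiable, with Hessian of norm at most $\kappa$ everywhere. Taylor's theorem and Proposition 3.4 give the finite-sample bias bound
$$|E[g(\hat\mu)]-g(\mu)|\le\frac{\kappa\,\mathrm{tr}\,C}{2(P-2)u}.$$

For polynomials of degree less than $P$ the bias can be removed altogether. More generally, let $h$ be a symmetric, integrable function of $k$ replications, and let $\theta=E[h(Y_1,\dots,Y_k)]$. Let $\hat\theta$ be the U-statistic that averages $h$ over all $k$-subsets of $D$. For $1\le c\le k$, define
$$\gamma_c=E\big|h(Y_1,\dots,Y_k)\,h(Y_{k-c+1},\dots,Y_{2k-c})\big| .$$

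**Proposition 5.1**

1. If $P>k$, then $E[\hat\theta]=\theta$.

2. If $P>2k$ and $E[h^2]<\infty$, then
$$\mathrm{Var}[\hat\theta]\le\sum_{c=1}^k\binom kc^2\frac{c!\;\gamma_c}{u^c\,(P-2k+c-1)_c}. \tag{5.1}$$

3. Let $h$ be the product of the $k$ scalar outputs, so that $\theta=\mu^k$. Consider $P$-schemes that are unbiased for $\mu^k$ whenever the outputs are bounded. If $P>2k$, none of them satisfies Equation 5.1 for all such $F$ with the right side multiplied by a constant less than one. If $k<P\le2k$, none has variance bounded by a constant multiple of $\sum_c\gamma_c/u^c$.

*Proof:* Part (1) is immediate from Proposition 3.3.

For part (2), put $n=L-1\ge2k$. Classifying pairs of ordered $k$-tuples by the number $c$ of members they share gives
$$(n)_k^2=\sum_{c=0}^k\binom kc^2c!\,(n)_{2k-c}. \tag{5.2}$$
Let $H_c$ be the average, over the pairs from $D$ that share $c$ members, of the product of the two values of $h$. Expand $\hat\theta^2$ in the same way and use $(n)_k^2\ge(n)_{2k}$ to obtain
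$$\hat\theta^2\le\sum_{c=0}^k\binom kc^2c!\,\frac{(n)_{2k-c}}{(n)_{2k}}\,H_c=\sum_{c=0}^k\binom kc^2\frac{c!\,H_c}{(n-2k+c)_c}.$$
By Proposition 3.3, $E[H_0]=\theta^2$. For $c\ge1$, apply part (2) of that proposition with $r=2k-c$ and $\psi(x)=1/(x-1)_c$, and then use Equation 2.1. This gives
$$E\left[\frac{H_c}{(n-2k+c)_c}\right]\le\gamma_c\,E\left[\frac1{(L_{P-2k+c}-1)_c}\right]\le\frac{\gamma_c}{u^c\,(P-2k+c-1)_c}.$$

For part (3), use the family in the proof of Proposition 4.2 with every sign equal to $+1$. Then $\theta=p^k$ and $\gamma_c=p^{2k-c}$, so $\gamma_c/u^c\to p^{2k}$ as $\ell\to\infty$. The data are a randomized function of $G_1,\dots,G_P$. From these variables, the minimum variance unbiased estimator of $p^k$ is $(P-1)_k/(G-1)_k$; see [2]. Fatou's lemma gives
$$\liminf_{p\to0}\ \frac{\mathrm{Var}[(P-1)_k/(G-1)_k]}{p^{2k}}\ \ge\ (P-1)_k^2\,E[\Gamma^{-2k}]-1 .$$
If $P\le2k$, the right side is infinite. Otherwise it equals $(P-1)_k^2/(P-1)_{2k}-1$. By Equation 5.2 with $n=P-1$, this is
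$$\sum_{c=1}^k\binom kc^2\frac{c!}{(P-2k+c-1)_c},$$
which matches Equation 5.1. $\square$

## 6. Summary

The replications from $P\ge2$ time-limited processors can be pooled without bias by aborting exactly one of those in progress, on a processor chosen in proportion to its count. The remaining sample is distributed as a single symmetrically stopped sample, and any $P-1$ random draws from it are i.i.d.

For $P\ge3$ and finite output variance, the pooled mean is within a factor $P/(P-2)$ of the information bound, for every time limit and every run time distribution. No unbiased scheme for this experiment has a better worst case. If only $m<P$ processors may finish their replications after time $t$, the best worst-case variance is larger by exactly the factor $(P-1)/m$.

In practice, the rule requires only the $P$ counts at time $t$ and one random draw. Once the remaining replications finish, the ordinary sample mean and its ordinary variance estimate apply without correction.
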